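# Tight Approximation Exponents for Diffusion History Reconstruction Between Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a diffusion on a graph is observed only occasionally, the states between two observations have to be inferred. Sefer and Kingsford posed this as a maximum likelihood problem and treated all SEIRS-type models by one method. We determine how well the negative log-likelihood can be approximated in terms of the number $T$ of steps between two complete snapshots. We consider the four models without an exposed state, on graphs of bounded degree, with transition probabilities bounded away from 0 and 1. For every $\varepsilon>0$, we give polynomial-time algorithms with ratio $O(T^{\varepsilon})$ for SIS and SIRS, $O(T^{1/2+\varepsilon})$ for SI, and $O(T)$ for SIR. For every sufficiently large $T$, it is NP-hard to achieve ratio $T^{1/2-\varepsilon}$ for SI, or $cT$ for SIR with some constant $c>0$. These worst-case lower bounds hold on undirected graphs of maximum degree three with uniform probabilities. Unless P = NP, the optimal exponents of $T$ are therefore exactly $0$, $1/2$ and $1$.

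**Keywords:** Diffusion; Diffusion History Reconstruction; Maximum Likelihood; Hardness of Approximation

## 1. Introduction

Diseases, computer viruses and rumors spread over networks that are seldom monitored continuously. An observer may know the state of every node on two dates and nothing about the time in between. The most likely sequence of states joining the two observations is a natural estimate of what happened.

Sefer and Kingsford (2016) introduced this problem for discrete-time SEIRS-type models. For a single backward step, they give a data-dependent ratio for the negative log-likelihood, and an $O(\log n)$ ratio for a relaxation of it, where $n$ is the number of nodes. For an interval between snapshots, their method *DHR-sub-between* has a stated factor of $1/6$ for a normalized objective. Normalization shifts the objective, so this gives no data-independent ratio for the negative log-likelihood. We ask what such a ratio can be.

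Later complexity results concern related objectives. Qiu et al. (2023) prove NP-hardness of approximating the probability of a snapshot and of estimating the diffusion parameters. Steiner trees have been used to reconstruct cascades from partial reports (Zong et al., 2012; Rozenshtein et al., 2016; Mishra et al., 2023), with polylogarithmic hardness in the case of pooled tests (Mishra, Adiga and Vullikanti, 2026). Recent methods for several snapshots are evaluated empirically (Göktürk, 2026). We know of no earlier inapproximability bound, and no ratio sublinear in $T$, for the likelihood of a complete history between two snapshots.

Our contributions assume bounded degree and probabilities bounded away from 0 and 1:

- For SIS and SIRS, we obtain ratio $O(T^\varepsilon)$ (Theorem 4.2).
- For SI, we obtain ratio $O(T^{1/2+\varepsilon})$ and show that $T^{1/2-\varepsilon}$ is NP-hard for large $T$ (Theorems 4.3 and 6.4).
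- For SIR, breadth-first search has ratio $O(T)$, and improving this by more than a constant factor is NP-hard. Ratio $n^{1-\varepsilon}$ is also NP-hard, so no logarithmic guarantee extends to whole intervals unless P = NP (Theorems 4.4 and 5.1).

Relative to SI, permanent recovery thus makes approximation harder, and reinfection makes it easier. The main technical step is the SI lower bound. It rests on a hardness result for constraints with $W$ satisfying assignments that remain unsatisfiable when each variable may take almost $W$ values.

## 2. Diffusion Dynamics

Let $G=(V,E)$ be a directed graph. Each node is susceptible (S), infected (I) or recovered (R), and $S_t,I_t,R_t$ are the corresponding sets at time $t$. Given the states at time $t$, nodes move independently and make at most one transition. A susceptible node $v$ becomes infected with probability
$$1-\prod_{u\in I_t:\,(u,v)\in E}(1-p_{uv}).$$
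SI has no other transition. SIS adds $I\to S$, SIR adds $I\to R$, and SIRS adds $I\to R$ and $R\to S$. The probabilities of these transitions may depend on the node. These are the *non-bipartite* models of Sefer and Kingsford.

Throughout, in-degrees and out-degrees are at most $\Delta$, and all parameters lie in $[\delta,1-\delta]$ with $\delta>0$. Implied constants may depend on $\Delta$, $\delta$ and $\varepsilon$. An undirected edge stands for two opposite edges. A model is *uniform* if its parameters do not depend on the node or edge. We write $\tau=\min(n,T)$ and $a_+=\max(a,0)$.

## 3. History Reconstruction Between Snapshots

A history $X=(X_0,\dots,X_T)$ lists the states of all nodes at all times. Its cost is
$$\operatorname{cost}(X)=-\sum_{t=0}^{T-1}\ln P(X_{t+1}\mid X_t).$$
It is *valid* if it agrees with the observations and has finite cost.

**Problem 1.** The input consists of $G$, the parameters, an integer $T\ge1$ in unary, and snapshots $X_0$ and $X_T$ that admit a valid history. Find a valid history of minimum cost.

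Costs add over intervals, so our algorithms also apply to several snapshots, with $T$ the longest gap. We call the nodes of $I_0$ *sources*.

### 3.1. Expressing the Objective

For SI, put $N=I_T\setminus I_0$. A *labeling* $t$ assigns $0$ to the sources, a time in $\{1,\dots,T\}$ to each node of $N$, and $T+1$ to the other nodes. It describes a valid history exactly when every node of $N$ has a predecessor with a smaller label. Define
$$\operatorname{wait}(t)=\sum_{(u,v)\in E}(t_v-t_u-1)_+ .$$
In the other models, a node is *active* if it is infected, or if it is recovered and the model is SIRS. The *load* of a history is the number of pairs $(v,t)$, $0\le t\le T$, with $v$ active at time $t$.

**Lemma 3.1.** *A valid history has cost $\Theta(|N|+\operatorname{wait}(t))$ in SI, and cost $\Theta(\mathrm{load})$ in SIS, SIR and SIRS.*

*Proof.* In SI, edge $(u,v)$ contributes the factor $1-p_{uv}$ to the likelihood $(t_v-t_u-1)_+$ times. Each node of $N$ contributes one further factor in $[\delta,1-\delta^\Delta]$.

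In the other models, each active pair with $t<T$ contributes a factor in $[\delta,1-\delta]$. Every other factor different from 1 belongs to a susceptible node with $k\ge1$ infected predecessors, and is at least $\delta^k$. Finally, at most $\Delta+1$ times as many nodes are active at time $T$ as at time $T-1$. □

### 3.2. Forcing Early Infections

A *height function* assigns integers to nodes, vanishes on the sources, and changes by at most one along each edge. A path is *rising* if it starts at a source and the height increases at every step.

**Lemma 3.2.** *Suppose that a node of height $T$ belongs to $I_T$. In every valid SI or SIR history, it is the end of a rising path whose nodes become infected at times equal to their heights.*

*Proof.* Trace its infection back to a source. Infection times increase strictly along the resulting path, so the path has at most $T$ edges. Its height grows by $T$. Hence time and height both increase by exactly one on each edge. □

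## 4. Approximation Algorithms

### 4.1. Reconstruction with Reinfection (*Steiner-fill*)

We use the following theorem of Charikar et al. (1999). Take a rooted digraph with nonnegative arc costs, a set of terminals and an integer $j$. For fixed $\varepsilon>0$, one can find in polynomial time a rooted tree reaching $j$ of the terminals, at $O(j^\varepsilon)$ times the minimum cost of such a tree.

**Lemma 4.1.** *Suppose that there are $k$ terminals, that every node is within distance $L$ of the root for an integer $L\ge2$, and that the cheapest tree reaching all terminals costs $c^*$. A tree reaching all terminals at cost $O(\min(k,L)^\varepsilon(c^*+k))$ can be found in polynomial time.*

*Proof.* If $k\le L$, apply the cited theorem directly. Otherwise, while the number $j$ of remaining terminals is at least $\max(L,k/L)$, use it to connect $L$ of them.

To bound the cost of a round, list the remaining terminals in depth-first order of an optimal tree. Form $\lfloor j/L\rfloor\ge j/(2L)$ groups of $L$ consecutive terminals. The subtrees spanning these groups cost at most $2c^*$ in total, because a depth-first tour crosses each arc twice. The cheapest of them, together with a shortest path from the root to its top node, costs at most $4Lc^*/j+L$.

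There are at most $k/L$ rounds, and the values $L/j$ sum to at most $1+\ln L$. The rounds therefore cost $O(L^\varepsilon(c^*\log L+k))$. If fewer than $L$ terminals remain, one more call connects them at cost $O(L^\varepsilon c^*)$. Otherwise fewer than $k/L$ remain, and shortest paths connect them at cost at most $k$. Take a tree in the union. Running the procedure with $\varepsilon/2$ absorbs the logarithm. □

In both applications below, we first delete the nodes that the root cannot reach.

**Theorem 4.2.** *Under the assumptions of Section 2, Problem 1 for SIS and SIRS has a polynomial-time $O(\tau^\varepsilon)$-approximation for every fixed $\varepsilon>0$.*

*Proof.* Let $a_v$ be the least number of transitions from the initial state of $v$ to I. Let $b_v$ be $T$ minus the least number of transitions from I to its final state. Build a digraph with a root and nodes $(v,t)$ for $a_v\le t\le b_v$. It has arcs of cost 1 from the root to $(v,0)$ for $v\in I_0$, and from $(u,t)$ to $(v,t+1)$ whenever $u=v$ or $(u,v)\in E$.

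The terminals are $(v,0)$ for $v\in I_0$, $(v,T)$ for $v\in I_T$, and a new node $v^*$ for each $v\in R_T$. An arc of cost $T-t$ leads from each $(v,t)$ to $v^*$. If also $v\in R_0$, an arc of cost $T$ leads from the root to $v^*$. Distances are at most $T+1$, and $k\le 2n$.

The infected pairs and the final recovered periods of a valid history give a Steiner tree. Its cost, the number of terminals and $|R_0|$ are each at most the load of that history.

Conversely, take a Steiner tree of cost $c$, and let $Z$ be its set of pairs. For SIRS, add $(v,t+1)$ to $Z$ whenever $(v,t)$ and $(v,t+2)$ are in the tree. Make $v$ infected exactly at its times in $Z$. For SIRS, make $v$ recovered:

- at time 0, if $v\in R_0$;
- at the step following each maximal infected period;
- at all times after its last infected time, if $v\in R_T$.

If $v\in R_T$ has no infected time, the tree enters $v^*$ from the root. Then $v\in R_0$, and we keep it recovered throughout. All remaining states are S.

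The limits $a_v,b_v$ ensure agreement with the snapshots. In SIRS, successive infected periods are separated by at least two times, leaving room for R and S. Each infected period that starts after time 0 starts at a pair entered from an infected predecessor. The history is thus valid, and its load is at most $4c+|R_0|$. Lemmas 3.1 and 4.1 finish the proof. □

### 4.2. Reconstruction for SI (*Cut-fill*)

We first ignore validity and find a labeling that balances waiting against early infection. We then restore validity with a Steiner tree. A similar balance between shared and individual costs underlies the labeled path algorithm of Hassin, Monnot and Segev (2007).

**Theorem 4.3.** *Under the assumptions of Section 2, Problem 1 for SI has a polynomial-time $O(\tau^{1/2+\varepsilon})$-approximation for every fixed $\varepsilon>0$.*

*Proof.* Let $t^*$ be optimal and put $\Phi=|N|+\operatorname{wait}(t^*)$. If no edge leaves $I_T$, distances from the sources give a valid labeling with zero wait, which suffices. Otherwise, follow a chain of infections to an edge leaving $I_T$. This path has at most $|N|+1$ edges, and its labels grow by $T+1$. Hence $T\le\Phi$, and so $|N|T\le\tau\Phi$.

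*Step 1.* Put $\rho=\lceil\sqrt\tau\rceil$. Among all labelings, valid or not, find $h$ minimizing
$$\rho\operatorname{wait}(h)+\sum_{v\in N}h_v .$$
With variables $y_{uv}\ge0$ and constraints $y_{uv}\ge h_v-h_u-1$, this is a totally unimodular linear program.

Checking each edge shows that $\operatorname{wait}(\min(h,t^*))\le\operatorname{wait}(h)+\operatorname{wait}(t^*)$. Comparing $h$ with $t^*$ and with $\min(h,t^*)$ therefore gives
$$\operatorname{wait}(h)\le(1+\rho)\Phi,\qquad \sum_{v\in N}(h_v-t_v^*)_+\le\rho\Phi. \tag{1}$$

*Step 2.* Join a root to $(v,0)$ for each source $v$, at no cost. Add nodes $(v,t)$ for $v\in N$ and $1\le t\le T$. For $(u,v)\in E$ and $t'<t$, add an arc from $(u,t')$ to $(v,t)$ of cost $(h_v-t)_+$. For each $v\in N$, join all copies of $v$ to a terminal $v^*$ at no cost.

Distances are at most $T^2$. By (1), $t^*$ gives a Steiner tree of cost at most $\rho\Phi$. Apply Lemma 4.1, and let $s_v$ be the earliest time at which $v\in N$ occurs in the resulting tree. This defines a valid labeling $s$ with $\sum_v(h_v-s_v)_+=O(\tau^\varepsilon\rho\Phi)$. For $g=\min(h,s)$ we get
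$$\operatorname{wait}(g)\le\operatorname{wait}(h)+\Delta\sum_v(h_v-s_v)_+=O(\tau^\varepsilon\rho\Phi).$$

*Step 3.* Give edge $(u,v)$ length $\max(1,g_v-g_u)$, and output
$$t_v=\min_{u\in V}\bigl(s_u+\operatorname{dist}(u,v)\bigr).$$
Then $g\le t\le s$, so $t$ is a labeling. The triangle inequality gives $\operatorname{wait}(t)\le\operatorname{wait}(g)$.

Let $v\in N$. If $t_v=s_v$, a predecessor that is earlier under $s$ is also earlier under $t$. Otherwise the last edge of a minimizing path supplies an earlier predecessor. Thus $t$ is valid, and Lemma 3.1 applies. □

### 4.3. Reconstruction for SIR (*BFS-fill*)

**Theorem 4.4.** *Under the assumptions of Section 2, Problem 1 for SIR has a polynomial-time $O(\tau)$-approximation.*

*Proof.* The nodes infected at some time in the interval are $U=I_0\cup(S_0\setminus S_T)$. Infect each at its distance from $I_0$ in $G[U]$. Let it recover one step later unless it belongs to $I_T$. No node is infected later than in any valid history, so this history is valid.

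If $I_T=\emptyset$, its load is $|U|$, which is minimum. Otherwise every valid history has load at least $\max(|U|,T+1)$, and ours has load at most $|U|(T+1)$. □

## 5. A Linear Lower Bound for SIR

An SIR node has only one infected period. If it is needed both early and late, it must remain infected in between. We encode a formula so that every violated clause creates this conflict.

**Theorem 5.1.** *Fix a uniform SIR model with parameters in $(0,1)$, and restrict Problem 1 to undirected graphs of maximum degree three. There is $c>0$ such that approximation within $cT$ is NP-hard for every sufficiently large fixed $T$. When $T$ is part of the input, approximation within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon\in(0,1)$.*

*Proof.* Consider formulas with $w$ variables in which each clause has three distinct variables and each variable occurs five times. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses (Feige, 1998). Color the clauses greedily with $1,\dots,13$ so that clauses sharing a variable have different colors.

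Let $B=2^k$ be the largest power of two with $B\le T/64$. Let $F$ be the power of two with $k\le F<2k$. We may assume $w\ge k$.

*Tracks.* Each variable has a track made of $B$ blocks in series, followed by a path that ends at height $T$. Block $j$, for $0\le j<B$, has a first node at height $16j$ and a last node at height $16j+15$. Between them run two paths of 14 nodes, one for each literal, with positions $0,\dots,13$. The first node of block 0 is a source.

For each $j$ and each clause, add a clause node. If the clause has color $i$, join this node to position $i$ of its three literal paths in block $j$, and give it their height.

*Feeders.* Let $Y_0$ be a single node. Form $Y_i$ by joining a new root to the roots of two copies of $Y_{i-1}$ by paths of $2^{i+2}$ edges. Heights increase along one path and decrease along the other. Place the root of $Y_k$ at height $8(B-1)$, and join it to a new source by a rising path.

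The leaves of $Y_k$ now have heights $0,16,\dots,16(B-1)$ and are equidistant from this source. Make the leaf of height $16j$ the root of a complete binary tree with $2F$ leaves, all of whose nodes have height $16j$. The resulting *feeder* has $O(kB)$ nodes.

Divide the variables into at most $2w/k$ groups of size at most $F$, and give each group a feeder. In block $j$, join position 0 of each literal path of the group to its own feeder leaf of height $16j$. The graph has maximum degree three and $n=\Theta(wT)$.

At time 0 the sources are infected and all other nodes are susceptible. At time $T$ the track ends and clause nodes are infected, and all other nodes are recovered. Track ends are at distance $T$ from the sources and all other nodes are closer, so a valid history exists.

*Satisfiable formulas.* Send an infection along each track at unit speed, through the false literal of every block. Keep each feeder source infected until a wave started from it would reach the feeder leaves at time $T-16$, and then start that wave. Continue it through the true literal paths, and infect each clause node from a true literal.

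Clause nodes are infected for at most 14 steps, and feeder sources for at most $T$. Every other node is infected for one step. The load is $O(wT)$.

*Formulas far from satisfiable.* A rising path cannot enter a clause node or cross one of the constant-height trees of a feeder. By Lemma 3.2, a valid history therefore selects, for every variable and block, a literal path infected by time $T/4$.

Regard the selected literals of a block as false. In each block, at least $5\gamma w/3$ clause nodes then have only selected neighbors. Such a clause node and the neighbor that infects it contribute at least $3T/4$ to the load. These pairs are disjoint, so the load is $\Omega(wBT)=\Omega(wT^2)$.

Lemma 3.1 gives a gap of $\Omega(T)$. For the last assertion, take $T=w^C$ with a sufficiently large constant $C$, so that $n=\Theta(T^{1+1/C})$. □

## 6. A Square-Root Lower Bound for SI

### 6.1. Covering Constraints by Lists

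A *list instance* with parameters $(b,m,r)$ has variables with values in $\mathbb F_2^b$ and a multiset of constraints. Each constraint has $r$ *slots*. A slot $o$ names a variable $\xi_o$ and carries a surjective affine map $\pi_o:\mathbb F_2^m\to\mathbb F_2^b$. Elements $\sigma\in\mathbb F_2^m$ are called *options*. Lists $\mathcal L(\xi)\subseteq\mathbb F_2^b$ *cover* a constraint if some option has $\pi_o(\sigma)\in\mathcal L(\xi_o)$ for all its slots.

**Theorem 6.1.** *Fix $\varepsilon\in(0,1/4)$. Let $b$ be sufficiently large in terms of $\varepsilon$, and put $m=b+\lceil\varepsilon b\rceil$ and $r=m+2$. For every fixed $\eta>0$, it is NP-hard to distinguish the following cases.*

- *Yes: some lists of size one cover at least a $1-\eta$ fraction of the constraints.*
- *No: no lists of size at most $2^{(1-\varepsilon)b}$ cover more than half of the constraints.*

The closest result is the near-optimal hardness of $k$-CSP due to Minzer and Zheng (2025), whose construction is similar. Their theorem has much stronger soundness. As stated, it fixes the completeness error before the alphabet, and we need the opposite order.

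We give a direct entropy proof, which needs no global hypercontractivity. It uses smooth repetition with advice and its covering property (Khot and Safra, 2013; Khot, Minzer and Safra, 2017). It also uses the graph test of Samorodnitsky and Trevisan (2000), as analyzed by Håstad and Wigderson (2003).

#### 6.1.1. Constructing the instance

Start with linear equations over $\mathbb F_2$, each on three variables from a set $\mathcal V$. For every $\eta'>0$, it is NP-hard to distinguish systems of value at least $1-\eta'$ from systems of value at most $2/3$ (Håstad, 2001). Here the value is the largest fraction of equations that can hold together.

Let $J$ be a large constant. For a tuple $A=(e_1,\dots,e_J)$ of equations, let $\mathbb F^A$ be the subspace of $\mathbb F_2^{[J]\times\mathcal V}$ supported on the pairs $(j,u)$ with $u\in e_j$. Let $H_A\subseteq\mathbb F^A\times\mathbb F_2$ be spanned by the $J$ vectors
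$$\bigl(\text{indicator of }\{j\}\times e_j,\ \text{right-hand side of }e_j\bigr).$$
For $\alpha\in\mathbb F^A$, write $\alpha\models A$ if $\alpha\cdot h=c$ for all $(h,c)\in H_A$.

To generate a constraint, choose $A$ uniformly, and then independent uniform $v_1,\dots,v_m\in\mathbb F^A$. For each slot independently, choose a uniform invertible $m\times m$ matrix $\Lambda$ and independent uniform $g_1,\dots,g_m\in H_A$. For an option $\sigma$, put
$$z_i=(x_i,y_i)=\sum_{k=1}^m\Lambda_{ik}(v_k,\sigma_k)+g_i,\qquad 1\le i\le m. \tag{2}$$
The slot names the variable $(x_1,\dots,x_b)$, which does not depend on $\sigma$. Its map sends $\sigma$ to $(y_1,\dots,y_b)$, and is affine and surjective. Taking one constraint for each outcome of these choices gives an instance of polynomial size.

#### 6.1.2. Analyzing the instance

**Lemma 6.2.** *For fixed $b$, there is a function $\zeta(J)\to0$ with the following property. If the system has value at most $2/3$, then every function $\beta$ from $b$-tuples of vectors to $[-1,1]$ satisfies*
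$$\mathbb E_{A,\omega}\max_{\alpha\models A}\Bigl|\mathbb E_{x\in\mathbb F^A}\,\beta(\omega,x)(-1)^{\alpha\cdot x}\Bigr|\le\zeta(J), \tag{3}$$
*where $\omega$ is uniform in $(\mathbb F^A)^{b-1}$.*

*Proof.* Put $\theta=J^{-2/3}$. Independently for each $j$, with probability $\theta$ shrink $e_j$ to a random one of its variables. Let $B$ be the resulting set of coordinates, and $\mathbb F^B$ the subspace supported on it.

Fix $A$, draw $B$, and draw $(\omega,x)$ uniformly from $(\mathbb F^B)^b$. The $J$ blocks are independent. A shrunk block has density at most $4^b$ with respect to the uniform distribution. The $\chi^2$-divergence of $(\omega,x)$ from the uniform distribution on $(\mathbb F^A)^b$ is therefore at most $(1+\theta^24^b)^J-1=o(1)$. So the total variation distance is also $o(1)$.

Let $\alpha(A,\omega)$ attain the maximum in (3), and replace the absolute value by a sign depending on $(A,\omega)$. Changing to the distribution above and applying Cauchy–Schwarz bounds the left side of (3) by
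$$o(1)+\Bigl(\mathbb E_{A,B,\omega}\,\widehat\beta_{B,\omega}\bigl(\alpha(A,\omega)|_B\bigr)^2\Bigr)^{1/2}. \tag{4}$$
Here $\widehat\beta_{B,\omega}$ is the Fourier transform of $\beta(\omega,\cdot)$ on $\mathbb F^B$.

Consider two provers. The first sees $(A,\omega)$ and answers $\alpha(A,\omega)$. The second sees $(B,\omega)$ and answers each $\alpha'$ with probability at least $\widehat\beta_{B,\omega}(\alpha')^2$, as Parseval's identity permits. The expectation in (4) is at most the probability that they agree on $B$.

Call a block *clean* if it is shrunk and all vectors of $\omega$ vanish on it. This has probability $\theta2^{1-b}$, whichever equation and variable were chosen. Condition on the set of clean blocks and on all data in the other blocks. On the clean blocks, the provers play independent copies of the equation-versus-variable game, whose value is at most $8/9$.

By the parallel repetition theorem (Raz, 1998), $k$ copies of this game have value at most $\kappa^k$ for an absolute constant $\kappa<1$. The agreement probability is thus at most $(1-(1-\kappa)\theta2^{1-b})^J=o(1)$. □

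Entropies and logarithms in the rest of Section 6.1 have base two.

**Lemma 6.3.** *Let $b$ be large in terms of $\varepsilon$, and let $J$ be large in terms of both. Suppose that the system has value at most $2/3$. Choose $\sigma$ as any function of $(A,v_1,\dots,v_m)$. Then a random slot satisfies*
$$H(y_1,\dots,y_b\mid x_1,\dots,x_b)\ge b-4/\varepsilon^2 .$$

*Proof.* Given $A$, the vectors $x_1,\dots,x_m$ in (2) are independent and uniform. The conditional law of $(z_1,\dots,z_m)$ is unchanged by multiplication by a fixed invertible matrix. It is also unchanged by adding an independent element of $H_A$ to any $z_i$.

Write $z_{<b}=(z_1,\dots,z_{b-1})$, and define
$$\psi(z_{<b},(x,y))=2\Pr[y_b=y\mid z_{<b},\,x_b=x]=1+(-1)^y\beta(z_{<b},x).$$
Set $\beta=0$ when the condition has probability zero. Note that $\beta$ does not depend on $A$. Put
$$\mu=\mathbb E\log\psi(z_{<b},z_b)=1-H(y_b\mid z_{<b},x_b).$$
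By the chain rule, symmetry and the fact that conditioning reduces entropy, the entropy in the statement is at least $b(1-\mu)$.

Let $\psi_A(z_{<b},z)=\mathbb E_{g\in H_A}\psi(z_{<b},z+g)$. For $b\le k<l\le m$ and a fresh uniform $g\in H_A$, the pair $(z_{<b},z_k+z_l+g)$ has the law of $(z_{<b},z_b)$. Jensen's inequality gives $\mu\le\mathbb E\log\psi_A(z_{<b},z_k+z_l)$.

There are $q=\binom{m-b+1}{2}$ such pairs $(k,l)$. Summing over them and using Jensen's inequality again,
$$q\mu\le\log\mathbb E\prod_{k<l}\psi_A(z_{<b},z_k+z_l)\le m+\log\mathbb E'\prod_{k<l}\psi_A(z_{<b},z_k+z_l). \tag{5}$$
In $\mathbb E'$, the bits $y_1,\dots,y_m$ are replaced by independent uniform bits. The last inequality holds because the product is nonnegative, and any distribution on $m$ bits is at most $2^m$ times the uniform one.

Fix $A$ and $z_{<b}$, and let $\Psi=\psi_A(z_{<b},\cdot)-1$. Averaging over $H_A$ removes every character that is nontrivial on $H_A$. Hence the only possibly nonzero Fourier coefficients of $\Psi$ on $\mathbb F^A\times\mathbb F_2$ are
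$$\mathbb E_{x\in\mathbb F^A}\,\beta(z_{<b},x)(-1)^{\alpha\cdot x}\qquad\text{for }\alpha\models A.$$

Expand $\prod_{k<l}(1+\Psi(z_k+z_l))$. In a nonconstant term, choose one factor $\Psi(z_k+z_l)$ and fix all the other $z_i$. The term takes the form $\Psi(z_k+z_l)f(z_k)f'(z_l)$ with $|f|,|f'|\le1$. By Cauchy–Schwarz and Parseval's identity, its mean has absolute value at most $\max|\widehat\Psi|$.

Now apply Lemma 6.2 for each fixed value of $y_1,\dots,y_{b-1}$. The last expectation in (5) is at most $1+2^q\zeta(J)$, which is at most 2 for large $J$. Since $q\ge\varepsilon^2b^2/2$ and $m+1\le2b$, we get $b\mu\le b(m+1)/q\le4/\varepsilon^2$. □

*Proof of Theorem 6.1.* Choose $J$ as in Lemma 6.3, and then $\eta'=\eta/J$.

Suppose that an assignment $a$ satisfies at least a $1-\eta'$ fraction of the equations. Repeat it in each of the $J$ blocks, and give the variable $(x_1,\dots,x_b)$ the value $(a\cdot x_1,\dots,a\cdot x_b)$. Whenever all equations of $A$ hold, the option $\sigma_k=a\cdot v_k$ covers the constraint. This happens with probability at least $1-\eta$.

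Now suppose that the value is at most $2/3$, and take lists of size at most $2^{(1-\varepsilon)b}$. For each $(A,v_1,\dots,v_m)$, choose $\sigma$ to maximize the probability $\varphi$ that a random slot has its value in its list. Conditioning on whether this event occurs gives
$$H(y_1,\dots,y_b\mid x_1,\dots,x_b)\le1+b-\varepsilon b\,\mathbb E\varphi .$$
For large $b$, Lemma 6.3 yields $\mathbb E\varphi\le1/8$, so $\Pr[\varphi>1/2]\le1/4$. When $\varphi\le1/2$, a union bound over the options shows that the constraint is covered with probability at most $2^m2^{-r}=1/4$. At most half of the constraints are covered. □

### 6.2. Expressing List Instances as SI Snapshots

The deadline $T$ will force the infection to select one option of each constraint. Each selected value exposes nodes that must stay susceptible, and constraints that select the same value can share this cost.

**Theorem 6.4.** *Fix $p\in(0,1)$ and $\varepsilon\in(0,1/2)$. For every sufficiently large fixed $T$, Problem 1 for SI is NP-hard to approximate within $T^{1/2-\varepsilon}$. This holds on undirected graphs of maximum degree three with $p_{uv}=p$ on every edge.*

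*Proof.* It suffices to obtain the gap $\Omega(T^{1/2-\varepsilon}/\log^2T)$ for every $\varepsilon\in(0,1/4)$. Put
$$b=\lfloor\log_4T\rfloor,\qquad Q=2^b,\qquad K=2^{\lceil\varepsilon b\rceil},\qquad d=Q/K,\qquad \eta=d^{-2}.$$
Take an instance from Theorem 6.1. Let $O_\xi$ be the set of slots naming $\xi$, and discard unnamed variables.

For fixed even $d$ and all sufficiently large $f$, one can construct in polynomial time a $d$-regular graph on $f$ nodes whose nontrivial eigenvalues have absolute value at most $3\sqrt d$ (Alon, 2021, Theorem 1.3). Repeat all constraints equally often so that each $O_\xi$ is large enough, and place such a graph on each $O_\xi$. Let $M$ be the resulting number of constraints.

Write $\Gamma(Y)$ for the neighborhood of $Y\subseteq O_\xi$. Cauchy–Schwarz gives Tanner's (1984) bound $(d|Y|)^2\le|\Gamma(Y)|\,(d^2|Y|^2/|O_\xi|+9d|Y|)$. Thus
$$|\Gamma(Y)|\ge d|Y|/10\qquad\text{whenever }d|Y|\le|O_\xi|. \tag{6}$$

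*Gadgets.* For each constraint, take two complete binary trees of depth $m$, with leaves indexed by the options. The root of the first tree is a source. For each option, join the corresponding two leaves by a path with $rd$ inner nodes. From the root of the second tree, continue with a path, the *tail*, that ends at distance $T$ from the source. Heights are distances from the source within the gadget. A *route* is a rising path from the source to the end of the tail, so routes correspond to options.

Divide the inner nodes of the path for option $\sigma$ into $r$ *segments* of $d$ consecutive nodes, one for each slot. The segment for slot $o$ has *value* $\pi_o(\sigma)$. Give its nodes the *tags* $(o',\pi_o(\sigma))$, one for each of the $d$ neighbors $o'$ of $o$. Each value occurs in $K$ segments of each slot. There are therefore $rMQ$ tags, and each occurs $dK=Q$ times.

*Buses.* For each tag, form a path, its *bus*, containing a new twin of every node with that tag. A twin is adjacent to its original and has the same height. Order the twins by height, and insert nodes so that consecutive heights differ by at most one. At one end, attach a *sink* of the same height.

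The graph has maximum degree three. Gadget nodes outside the tails have height at most $3rQ$, and each bus has at most $Q+rd\le2rQ$ nodes. Put $L=6rQ$. Every node outside the tails is within distance $L$ of a source, and $L\le T/2$ for large $T$. Since $2^md=Q^2\le T$, we have $n=O(r^2MT)$.

At time 0 only the sources are infected. At time $T$ all nodes except the sinks are infected. Distances from the sources give a valid history.

*Yes case.* Let $a(\xi)$ be the value given to $\xi$. Choose a covering option for each covered constraint, and an arbitrary option for each other constraint. The *early* set consists of:

- the chosen routes;
- all buses adjacent to these routes;
- every segment with the same slot and value as a segment on a chosen route.

Each node of such a segment is adjacent to an early bus. Hence every early node outside the tails is within distance $L$ of a source inside the early set.

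We count the edges leaving the early set. At most $2m+2rK$ lie inside each gadget, and no other leaving edge starts in a gadget. Call the tag $(o',a(\xi_{o'}))$ *correct*. The $rM$ buses with correct tags have one sink edge each. Their other leaving edges end at correctly tagged nodes of uncovered constraints, of which there are at most $\eta MrQ$. Any other early bus touches the route of an uncovered constraint. There are at most $\eta Mrd$ such buses, each with at most $Q+1$ leaving edges. The total is $O(rKM)$.

Infect each early node at its distance from the sources inside the early set. Call the remaining non-sink nodes *late*. Infect each late node at time $T-L$ plus its distance from the early set. These times are at most $T$, and every early neighbor of a late node is infected by time $L\le T-L$. The history is therefore valid.

Edges between two early nodes or two late nodes contribute no wait. An edge leaving the early set contributes at most $T$, and its reverse contributes nothing. Each of the at most $rMQ$ edges from late nodes to sinks contributes at most $L$. By Lemma 3.1,
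$$\operatorname{cost}=O(n+rKMT+rMQL)=O(r^2KMT). \tag{7}$$

*No case.* Take any valid history. A rising path cannot enter a bus, so Lemma 3.2 selects a route in each gadget. Consider a bus adjacent to a selected route. A path of at most $2rQ+1$ edges leads through it, from a route node infected by time $3rQ$ to a sink labeled $T+1$. The wait on this path is at least $T-L\ge T/2$. Paths for different buses share no edges.

Let $Y_{\xi,a}\subseteq O_\xi$ consist of the slots whose selected segment has value $a$. The number of buses adjacent to selected routes is $\sum_{\xi,a}|\Gamma(Y_{\xi,a})|$. Define
$$\mathcal L(\xi)=\{a:\ d|Y_{\xi,a}|>|O_\xi|\}.$$
The sets $Y_{\xi,a}$ partition $O_\xi$, so $|\mathcal L(\xi)|<d\le2^{(1-\varepsilon)b}$. At least $M/2$ constraints are therefore uncovered, and each has a slot whose selected value is outside its list. By (6), at least $dM/20$ buses are adjacent to selected routes. Hence
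$$\operatorname{cost}=\Omega(dMT). \tag{8}$$

The ratio of (8) to (7) is $\Omega(Q/(K^2r^2))=\Omega(T^{1/2-\varepsilon}/\log^2T)$. □

## 7. Conclusions

For bounded degree and probabilities bounded away from 0 and 1, we determined the best exponent of $T$ for approximating the negative log-likelihood between two snapshots. Unless P = NP, it is $0$ for SIS and SIRS, $1/2$ for SI, and $1$ for SIR. A ratio that holds for all SEIRS-type models at once must therefore be at least linear in $T$, although three of these models admit much better ones.

The lower bounds use many sources and worst-case snapshots, so they do not rule out good performance on typical data. Our algorithms do not cover models with an exposed state or graphs of unbounded degree. We have also not determined the best ratio for SI as a function of $n$ alone.
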